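# On the Speed of Context-Free Recognition by Neural GPUs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pérez, Marinković and Barceló (2019) proved that the Neural GPU is Turing complete when its activations have arbitrary precision. Once the input is read, their network computes its answer inside a single cell. We ask what $n$ such cells can do together in about $n$ steps, the budget for which the architecture was designed. We prove that every context-free language is recognized in $O(n\log n)$ steps, with no cells beyond those holding the input and with kernels of the minimal size 2. Unambiguous languages take $O(n)$ steps with kernels of size 3. The best bound we know of for comparable one-dimensional arrays is quadratic. We also prove a lower bound that holds at arbitrary precision, and show that attention removes the logarithm: a weight-tied Transformer encoder recognizes every context-free language in $O(n)$ layers without padding.

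## 1 Introduction

The Neural GPU (Kaiser & Sutskever, 2016) was proposed as a parallel computer. It places an input of length $n$ in $n$ cells and updates all of them for $O(n)$ steps. The completeness theorem of Pérez et al. (2019) draws on a different resource, the dense representations that fit in one cell. It simulates a sequential machine there, and so gives no speed-up over that machine. Can the two resources be combined, so that dense representations make the parallel network *faster*?

Context-free recognition is a natural test. The CYK algorithm examines about $n^3$ splits of substrings, whereas $n$ cells perform only $O(n^2)$ scalar operations in $n$ steps. Each cell holds a constant number of scalars, sees only its neighbors, and has no rounding or bitwise operations.

Our main result is that $O(n\log n)$ steps nevertheless suffice for every context-free language, and even for every language given by a Boolean grammar (Theorem 3.1). The network has the same kernel shape and activation as that of Pérez et al., so information flows only from left to right. For unambiguous languages, two-sided kernels give a linear bound, which is optimal (Theorem 3.2). On the negative side, kernels of size 2 cannot always answer as soon as the first symbol reaches the output cell, whatever the precision (Theorem 3.3). Finally, the method gives a linear bound for all context-free languages on the Transformer encoder (Theorem 4.1).

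The body of the paper explains the ideas, and the appendices contain complete proofs.

**Background work.** Kosaraju (1975) recognized context-free languages in $O(n^2)$ steps on one-dimensional arrays of finite automata, and in $O(n)$ steps on two-dimensional ones; see also Guibas et al. (1979). To our knowledge, no subquadratic bound was known for a one-dimensional array whose cells keep $O(1)$ scalars and perform $O(1)$ arithmetic operations per step. Running the parser of Valiant (1975) inside one cell does not give such a bound. For looped Transformers, Jerad et al. (2026) obtain $O(\log n)$ loops at logarithmic precision with $O(n^6)$ padding symbols. Theorem 4.1 makes the opposite trade, using more loops and more precision but no padding.

Several of our tools are classical. Graham et al. (1980) parse with $O(n^2)$ bit-vector operations on a sequential machine with random access. Stacks in base 4 come from Siegelmann & Sontag (1995), and iterated folding is familiar from Telgarsky (2016). Our schedule of doubling blocks adapts on-line multiplication (Fischer & Stockmeyer, 1974; van der Hoeven, 2002). The new part is a way to run packed parsing with a constant number of registers per cell and only local communication. Our lower bound combines the counting method of Terrier (1995) for finite-state one-way arrays with the sign-pattern method that Moore (1998) applied to real-time analog recognizers.

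## 2 Preliminaries

Let $\sigma(x)=\min(1,\max(0,x))$. We use the *uniform Neural GPUs* of Pérez et al., with tensor width 1. On input $a_1\cdots a_n\in\Sigma^+$, the state $S$ is a row of $n$ cells in $\mathbb Q^d$, and cell $j$ starts with an embedding of $a_j$. One step is
$$S\leftarrow U(S)\odot S+(1-U(S))\odot F(R(S)\odot S).$$
Each of $U,R,F$ is a convolution, plus a bias shared by all cells, followed by $\sigma$. Cells outside $1,\dots,n$ read as zero. A kernel of *size 2*, that is, of shape $(2,1,d,d)$, reads cells $j-1$ and $j$. A kernel of size $2k+1$ reads cells $j-k,\dots,j+k$.

Since we count steps, we use a stopping test in which no work can be hidden.

**Definition 2.1.** A network *recognizes $L\subseteq\Sigma^+$ in $T(n)$ steps* if a fixed coordinate of cell $n$ equals 1 at some step $t\le T(n)$ when the input is in $L$, and never equals 1 otherwise.

**Grammars.** A *chart system* consists of a finite set $V$, a start symbol $A_0\in V$, a set $P\subseteq V\times V$, a set $X(a)\subseteq V$ for each $a\in\Sigma$, and a function $g:2^P\to2^V$. For $|u|\ge2$ put
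$$X(u)=g\big(\{(B,C)\in P:\ u=u'u''\text{ for some nonempty }u',u''\text{ with }B\in X(u'),\ C\in X(u'')\}\big).$$
Its language is $\{u:A_0\in X(u)\}$. Up to the empty word, these languages include the context-free ones, by Chomsky normal form. They also include those of conjunctive and Boolean grammars, by binary normal form (Okhotin, 2004).

Fix an input. Let $t_A(j,\ell)=1$ if $1\le\ell\le j\le n$ and $A\in X(a_{j-\ell+1}\cdots a_j)$, and let $t_A(j,\ell)=0$ otherwise. For $(B,C)\in P$, define the number of splits
$$c_{BC}(j,\ell)=\sum_{\substack{\lambda,\delta\ge1\\ \lambda+\delta=\ell}}t_B(j-\delta,\lambda)\,t_C(j,\delta).\tag{1}$$
For $2\le\ell\le j$, the bits $t_A(j,\ell)$ are fixed Boolean functions of the bits $\min(c_{BC}(j,\ell),1)$.

**Cell programs.** In a *cell program*, each cell has finitely many registers with values in $[0,1]$, initialized according to its symbol. An instruction assigns to any number of registers at once. Each receives either

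- $\sigma$ of a rational affine function of the registers of nearby cells, or
- the product of two registers of its own cell.

"Nearby" means $j-1,j$ in a *one-way* program, and $j-k,\dots,j+k$ in a program of *radius* $k$. The program is finite. It may branch on control bits that have the same value in all cells, so all cells execute the same instruction. To *shift* a register is to replace it by its value in the left neighbor.

**Lemma 2.2.** *A one-way program, or a program of radius $k$, is simulated by a uniform Neural GPU with kernels of size 2, or $2k+1$ respectively, at four steps per instruction. The reset gate of each cell depends only on that cell.*

Write $[c_1,\dots,c_r]_\beta=\sum_i c_i\beta^{-i}$. Call this number *small* if its digits are integers between $0$ and $\beta/2-1$. A small number is less than $1/2$. To *pop* it is to replace it by $[c_2,\dots,c_r]_\beta$ and return the bit $\min(c_1,1)$. Missing digits count as zero.

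**Lemma 2.3.** *Let $\beta=2^b\ge4$. Given a register holding $1/\beta$, a program can pop small numbers in $O(b)$ instructions.*

## 3 Neural GPUs

### 3.1 Context-free languages in almost linear time

**Theorem 3.1.** *The language of every chart system, and in particular every context-free language, is recognized in $O(n\log n)$ steps by a uniform Neural GPU with kernels of size 2. During these steps all activations are dyadic rationals with $O(n\log n)$ bits.*

*Proof sketch.* In round $\ell$, cell $j$ computes $t_A(j,\ell)$. It keeps the partial sums (1) for all later lengths as the digits of one register. Cell $j-\delta$ can pack many of its own entries into a single number, and one addition at cell $j$ then accounts for all the corresponding splits.

The difficulty is that an entry of cell $j-\delta$ is needed only $\delta$ rounds after it is produced. We therefore serve the distances $m\le\delta<2m$ with packets of $m$ entries, for each power of two $m$. Every $m$ rounds, each cell builds such a packet and sends it $2m$ cells to the right. This costs $O(n)$ steps in total for each $m$. Packets are used up at once, so a constant number of registers serves all scales. Popping the counts costs another $O(\log n)$ steps per round. ∎

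A cell cannot see what lies to its right. Hence the same run decides every prefix $a_1\cdots a_j$, at cell $j$, within $O(j\log j)$ steps.

### 3.2 Unambiguous languages in linear time

The logarithm above has two sources: the number of scales and the size of the digits. Two-sided kernels remove the first, and unambiguity removes the second.

**Theorem 3.2.** *There is an absolute constant $c$ such that, for every $k\ge1$, every unambiguous context-free language is recognized in $c\lceil n/k\rceil$ steps by a uniform Neural GPU with kernels of size $2k+1$.*

*Proof sketch.* Suppose the entries of length at most $m$ are packed twice, once by right endpoint and once by left endpoint. Every split of a substring of length at most $2m$ has a part of length at most $m$. Two accumulators, one for each side, therefore produce all entries of length at most $2m$ in $O(m)$ steps. We repack and double $m$. Wider kernels let us treat $k$ symbols as one. ∎

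Information travels at most $2k$ cells per step, so even the language $a\{a,b\}^*$ needs $(n-1)/(2k)$ steps. The bound is thus optimal up to an absolute factor. It also shows that one fixed kernel size handles all unambiguous languages in fewer than $n$ steps, for large $n$.

### 3.3 A lower bound at arbitrary precision

For a network with kernels of size 2, put $s=1$ if its reset gate ignores the left neighbor, and $s=2$ otherwise. Information then travels at most $s$ cells per step. Both the network of Theorem 3.1 and that of Pérez et al. have $s=1$.

**Theorem 3.3.** *There is a context-free language such that every Neural GPU with kernels of size 2 recognizing it in $T(n)$ steps satisfies*
$$T(n)\ge n/s+\Omega\big(n^{1/3}/\log^{4/3}n\big).$$
*This holds even with real weights and exact real arithmetic.*

*Proof sketch.* The middle of the input lists the edges of a bipartite graph. Its two ends name vertices $u$ and $v$, and the language tests whether they are adjacent. If the answer comes soon after information about $u$ reaches the cells holding $v$, it is the result of a short computation on a few reals attached to $u$ and a few attached to $v$. There are too many graphs for all of them to have such a description. ∎

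**The role of precision.** These theorems count network steps, and they give no faster parser on ordinary hardware. A run of $T$ steps with $p$-bit activations can be simulated in time $nTp$, up to logarithmic factors. Abboud et al. (2015, Theorem 1) give a fixed grammar for which an $O(n^\gamma)$-time recognizer finds $3k$-cliques in $N$-vertex graphs in time $O(N^{\gamma(k+1)})$. Achieving Theorem 3.1 with $n^{o(1)}$ bits would therefore find such cliques in time $N^{2k+2+o(1)}$ for every $k$. The standard algorithm based on matrix multiplication achieves this only if the matrix multiplication exponent is 2.

## 4 The Transformer encoder

An encoder layer, as formalized by Pérez et al., maps $X=(x_1,\dots,x_n)$ to $(z_1,\dots,z_n)$ by
$$v_j=\operatorname{Att}(Q(x_j),K(X),V(X))+x_j,\qquad z_j=O(v_j)+v_j.$$
We keep the choices made in their completeness proof. The maps $Q,K,V$ are linear, and $O$ is a feed-forward network with activation $\sigma$. Attention averages the values whose keys maximize $-|\langle q,k\rangle|$. Position $j$ is encoded by $(1,j,1/j,1/j^2)$.

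A *weight-tied encoder* repeats a fixed block of such layers, in the manner of Dehghani et al. (2019). We apply Definition 2.1 with one block as one step.

**Theorem 4.1.** *The language of every chart system is recognized in $O(n)$ steps by a weight-tied encoder, without padding symbols.*

*Proof sketch.* We run the algorithm behind Theorem 3.2 in a base larger than $2n$. Averaging over tied positions divides by this base in a constant number of layers. The positions also hold a table of the possible leading digits, so one attention layer replaces the $O(\log n)$ instructions of Lemma 2.3. ∎

## 5 Final Remarks and Future Work

Dense representations give the Neural GPU speed as well as universality. For context-free recognition, a row of $n$ cells comes within a logarithmic factor of the classical arrays with $n^2$ cells.

We do not know whether a Neural GPU can recognize every context-free language in $O(n)$ steps. With two-sided kernels, the only obstacle in our method is that a count of up to $n$ must be removed in order to learn whether it is zero. For kernels of size 2, a gap remains between Theorems 3.1 and 3.3. It would also be interesting to know whether almost linear time is possible with $n^{1-\varepsilon}$ bits per cell.

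## A Proofs for Section 2

We use the following operations freely. Each takes an absolute constant number of instructions.

- Any Boolean functions of bit registers, evaluated together through their disjunctive normal forms.
- Incrementing, decrementing, copying and testing a counter. The integer $r\ge0$ is stored as $x=2^{-r}$, and $\sigma(2x-1)$ is the bit "$r=0$".
- Detecting a missing neighbor, by reading from it a register that holds 1 in every cell.

### A.1 Proof of Lemma 2.2

Add a register holding 1, and registers $\pi_1,\dots,\pi_q$ holding the current instruction in one-hot form. For each instruction $i$ and each register $x$, including the new ones, let $v_{i,x}$ be the value that $x$ would have after instruction $i$. Express constants through the register holding 1. Then every $v_{i,x}$ is either $\sigma$ of a linear form or a product of two registers.

Divide the coordinates of a cell into four banks. Each bank is computed by $F$ from the preceding one, in cyclic order.

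- Bank 1 copies the registers from bank 0. For each product $yz$ in the program, it also holds a separate copy $y'$ of $y$.
- Bank 2 holds all the $v_{i,x}$ and copies of the $\pi_i$. The reset gate of $y'$ is $\sigma(z)=z$, with $z$ read from bank 1, so $F$ receives $yz$ in that coordinate.
- Bank 3 holds the numbers $\sigma(v_{i,x}+\pi_i-1)=\pi_iv_{i,x}$.
- Bank 0 holds the registers $x=\sigma(\sum_i\pi_iv_{i,x})$.

All other reset gates are constantly 1, and $U$ is constantly 0. The embedding fills bank 0 and sets the other banks to zero. If a bank vanishes in all cells, its successor vanishes at the next step. Thus bank 0 holds the registers after $r$ instructions at time $4r$, and is zero at all other times. ∎

### A.2 Proof of Lemma 2.3

The register $1/\beta$ also serves as a counter holding $b$. Let $\|y\|$ be the distance from $y$ to the nearest integer. For $y\in[0,1/2]$,
$$\varphi(y):=2y-\sigma(4y-1)=\|2y\|,$$
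and $\varphi$ takes two instructions. Since $\|2\|y\|\|=\|2y\|$, applying $\varphi$ a total of $b$ times to $x=[c_1,\dots,c_r]_\beta$ gives $\|\beta x\|$.

Now $\beta x=c_1+x'$, where $x'=[c_2,\dots,c_r]_\beta\in[0,1/2)$. Hence $\|\beta x\|=x'$. Next compute $z=x-x'/\beta=c_1/\beta$. Repeating $z\leftarrow\sigma(2z)$ a total of $b$ times gives $\min(c_1,1)$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

By Lemma 2.2 it suffices to give a one-way program.

**Construction.** The program performs a *run* for each $N=2,4,8,\dots$, with base $\beta=4N$. Each cell permanently keeps its symbol and an output bit, initially 0. A run starts with a bit $e=1$ and accumulators $x_{BC}=0$ for $(B,C)\in P$.

In round $\ell=1,\dots,N$, cell $j$ does the following, for all symbols and pairs at once.

1. Pop the $x_{BC}$. If $\ell=1$, compute $t_A(j,1)$ from the input symbol. If $\ell>1$, compute $t_A(j,\ell)$ by applying $g$ to the popped bits when $e=1$, and set it to 0 when $e=0$. Set the output bit to 1 if $t_{A_0}(j,\ell)=1$, $e=1$, and the left neighbor's $e$ reads 0. Then shift $e$.

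2. For each power of two $m$ with $m\mid\ell$ and $m<\ell$, set
$$z_B\leftarrow[t_B(j,\ell-m+1),\dots,t_B(j,\ell)]_\beta.$$
Then, for $\delta=1,\dots,2m-1$, shift $z_B$, and if $\delta\ge m$ perform
$$x_{BC}\leftarrow x_{BC}+t_C(j,\delta)\,\beta^{-(\delta-m)}z_B.$$

3. If $\ell$ is a power of two, set $y_B\leftarrow[t_B(j,1),\dots,t_B(j,\ell)]_\beta$ and shift it $\ell$ times. Otherwise shift the existing $y_B$ once. In both cases perform
$$x_{BC}\leftarrow x_{BC}+t_C(j,\ell)\,y_B.$$

Here 1 counts as a power of two.

**Correctness.** At the start of round $\ell$, the bit $e$ at cell $j$ is 1 exactly when $\ell\le j$. The output bit is therefore set only in round $\ell=j$, and only if the computed value of $t_{A_0}(j,j)$ is 1.

For positive integers $\lambda,\delta$, let $m$ be the largest power of two not exceeding $\delta$, and define
$$\rho(\lambda,\delta)=\begin{cases}\delta&\text{if }\lambda\le m,\\ m\lceil\lambda/m\rceil&\text{if }\lambda>m.\end{cases}$$
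Then
$$\max(\lambda,\delta)\le\rho(\lambda,\delta)<\lambda+\delta.\tag{2}$$
In the first case this follows from $1\le\lambda\le m\le\delta$. In the second, $\lambda\le\rho<\lambda+m\le\lambda+\delta$ and $\rho\ge2m>\delta$.

We claim that after round $\ell$ all entries of length at most $\ell$ are correct, and cell $j$ holds
$$x_{BC}=\sum_{(\lambda,\delta):\ \rho(\lambda,\delta)\le\ell<\lambda+\delta}t_B(j-\delta,\lambda)\,t_C(j,\delta)\,\beta^{-(\lambda+\delta-\ell)}.\tag{3}$$
By (2), every term has $\delta\le\ell$. Each digit of (3) is therefore at most $N\le\beta/2-1$, and the number is small. All additions are of nonnegative terms, so none of them is truncated by $\sigma$.

The claim is trivial for $\ell=0$. Assume it for $\ell-1$. By (2), every pair with $\lambda+\delta=\ell$ has $\rho\le\ell-1$. The leading digit is thus the full count $c_{BC}(j,\ell)$, and step 1 computes the correct entries. After the pop, the register holds exactly the terms of (3) with $\rho<\ell$. The missing pairs, those with $\rho=\ell$, are of two kinds.

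- *Pairs with $\lambda>m$.* These are the pairs with $m\mid\ell$, $m<\ell$, $m\le\delta<2m$ and $\ell-m<\lambda\le\ell$. In step 2, after $\delta$ shifts, digit $r$ of $z_B$ is $t_B(j-\delta,\lambda)$ with $\lambda=\ell-m+r$. It is added in position $r+\delta-m=\lambda+\delta-\ell$, as required. The factor $t_C(j,\delta)$ is already known, because $\delta<2m\le\ell$.

- *Pairs with $\lambda\le m$.* Here $\delta=\ell$, and $m$ is the largest power of two not exceeding $\ell$. In step 3, $y_B$ was built in round $m$ and has been shifted $\ell$ times in all. It equals $[t_B(j-\ell,1),\dots,t_B(j-\ell,m)]_\beta$, so exactly these terms are added.

Zero padding supplies the correct value 0 whenever $j-\delta\le0$. This proves the claim.

**Running time.** Each cell keeps its entries in two lists, cleared at the start of each run:
$$[t_A(j,\ell),\dots,t_A(j,1)]_4\qquad\text{and}\qquad[t_A(j,1),\dots,t_A(j,\ell)]_4.$$
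A new bit $t$ enters the first list by $x\leftarrow(t+x)/4$. It enters the second by $x\leftarrow x+t\,4^{-\ell}$, with $4^{-\ell}$ kept in a register. By Lemma 2.3, copies of these lists can be read at $O(1)$ instructions per entry.

Reading $m$ entries of the first list, and applying $z\leftarrow t/\beta+z/\beta$ to each from $z=0$, builds a packet in $O(m)$ instructions. The second list supplies $t_C(j,1),t_C(j,2),\dots$ in the order needed in step 2. The factor $\beta^{-(\delta-m)}$ is updated by one product for each $\delta$.

The binary expansion of $\ell$ is also kept as a base-4 list, least significant bit first. Incrementing it, listing the powers of two that divide it, and testing whether it is a power of two take $O(\log N)$ instructions per round. All branching depends only on $N$, $\ell$ and loop counters.

Step 1 and this bookkeeping cost $O(N\log N)$ per run. Step 2 costs $O(m)$ on at most $N/m$ occasions for each power of two $m$, again $O(N\log N)$ in total. Step 3 costs $O(N)$. The first run with $N\ge n$ thus ends after $O(n\log n)$ instructions in all. By then the output bit of cell $n$ is 1 if the input is in the language, and otherwise it stays 0 forever.

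Finally, registers in a run have at most $2N$ digits in base $4N$, or are counters and lists with $O(N)$ bits. One instruction applied to such numbers gives dyadic numbers with $O(N\log N)$ bits. This covers all the banks in Lemma 2.2. ∎

### B.2 Proof of Theorem 3.2

We describe a procedure of radius 1 for any integer base $\beta\ge4$ such that all counts (1) are at most $\beta/2-1$. Appendix C uses this generality.

**Construction.** The procedure has phases $m=1,2,4,\dots$. At the start of phase $m$, cell $j$ holds
$$y_A=[t_A(j,1),\dots,t_A(j,m)]_\beta,\qquad z_A=[t_A(j+1,1),\dots,t_A(j+m,m)]_\beta.\tag{4}$$
For $m=1$ these come directly from the input symbols.

We need a *belt* so that data are not lost at the right end. For each $A$, it has an upper and a lower register in every cell. Number the upper register of cell $j$ by $j$, and the lower one by $2n+1-j$. A *turn* moves the contents of position $i$ to position $i+1$ modulo $2n$. The end cells can recognize themselves, so a turn and its inverse take $O(1)$ instructions.

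A phase starts with $e=u=1$, and with the belt and the registers $x_{BC},x'_{BC},y^*_A$ equal to zero. In round $\ell=1,\dots,2m$, cell $j$ does the following.

1. Set $u\leftarrow u/\beta$. Shift all $y_B$ and $x'_{BC}$, and turn the belt.
2. Pop $x_{BC}$ and $x'_{BC}$, and take the OR of the two bits. Use these bits to compute $t_A(j,\ell)$, and update $e$ and the output bit, as in step 1 of B.1.
3. Add $t_C(j,\ell)\,y_B$ to $x_{BC}$. If $\ell>m$, add $t_B(j,\ell)\,z_C$ to $x'_{BC}$.
4. Add $t_A(j,\ell)\,u$ to $y^*_A$ and to the upper belt register for $A$.

At the end of the phase, turn the belt back $2m$ times. Copy its upper register to $z_A$, and copy $y^*_A$ to $y_A$.

**Correctness.** Assume (4). We show by induction that, after round $\ell$, the entries computed so far are correct and the following hold at cell $j$ for every $r\ge1$.

- Digit $r$ of $x_{BC}$ is the sum of the terms of $c_{BC}(j,\ell+r)$ with $\lambda\le m$ and $\delta\le\ell$.
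- Digit $r$ of $x'_{BC}$ is the sum of the terms of $c_{BC}(j+r,\ell+r)$ with $m<\lambda\le\ell$ and $\delta\le m$.

Both numbers are then small, and both statements hold for $\ell=0$.

In round $\ell$, the digit popped from $x_{BC}$ counts the terms of $c_{BC}(j,\ell)$ with $\lambda\le m$. The register $x'_{BC}$ has just arrived from cell $j-1$. Its leading digit counts the terms of the same sum with $\lambda>m$, since these all have $\delta=\ell-\lambda<m$. For $j=1$ all terms vanish, in agreement with the padding. Step 2 is therefore correct.

In step 3, $y_B$ has been shifted $\ell$ times. Hence digit $r\le m$ of $x_{BC}$ gains $t_B(j-\ell,r)\,t_C(j,\ell)$, the required term with $\delta=\ell$. If $\ell>m$, digit $r\le m$ of $x'_{BC}$ gains $t_B(j,\ell)\,t_C(j+r,r)$, the required term with $\lambda=\ell$. This completes the induction.

Since $u=\beta^{-\ell}$, the register $y_A^*$ ends with the value required by (4) for $2m$. Now follow the belt item that starts in upper position $i$. While $i+\ell\le n$, it gains $t_A(i+\ell,\ell)\beta^{-\ell}$ in round $\ell$. If it later reaches an upper position $j$ again, then $j\le i+\ell-2n<\ell$, so it gains nothing. Turning the belt back thus delivers the required $z_A$ to cell $i$. Every belt item gains at most $\beta^{-\ell}$ in round $\ell$, so no addition is truncated.

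**Running time for $k=1$.** An unambiguous language has an unambiguous grammar in Chomsky normal form with no useless symbols. Take $P$ to be the set of right-hand sides of its binary rules. All counts (1) are then at most 1, since two splits would give two parse trees of some word. We may therefore take $\beta=4$.

All symbols and pairs are processed simultaneously, so phase $m$ takes $O(m)$ instructions, with a constant independent of the grammar and the alphabet. The answer is obtained in the first phase with $2m\ge n$, after $O(n)$ instructions in all.

**Wider kernels.** Let $\Gamma$ be the set of nonempty words of length at most $k$, viewed as an alphabet, and let $h:\Gamma^*\to\Sigma^*$ be concatenation. Inverse images under generalized sequential machines, and hence under homomorphisms, preserve unambiguous context-free languages (Ginsburg & Ullian, 1966). So $h^{-1}(L)$ is unambiguous.

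With radius $k$, cell $j$ computes the letter $a_{\max(1,j-k+1)}\cdots a_j\in\Gamma$ in $O(1)$ instructions. Now run the program for $h^{-1}(L)$ with $j\pm k$ as the neighbors of $j$. The cells congruent to $n$ modulo $k$ form a zero-padded array of length $\lceil n/k\rceil$. It ends at cell $n$, and its letters concatenate to the input. Lemma 2.2 gives the theorem. ∎

### B.3 Proof of Theorem 3.3

We use Warren's bound in the following form (Goldberg & Jerrum, 1995). If $M\ge\nu$, then $M$ real polynomials of degree at most $\Delta$ in $\nu$ variables realize at most $(8e\Delta M/\nu)^\nu$ sign patterns in $\{-,0,+\}^M$.

**The language.** Over $\Sigma=\{0,1,\#,@\}$, let
$$L_0=\{u\#x\#u^R:u\in\{0,1\}^+,\ x\in\Sigma^*\},\qquad L=L_0\,@\,L_0,$$
where $u^R$ is the reversal of $u$. Both languages are context-free. Suppose a network of dimension $d$ recognizes $L$ in $T(n)$ steps, with $T(n)$ an integer. For large $n$, put
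$$h=\lceil\log_2n\rceil,\qquad t_0=\lfloor(n-2h-2)/s\rfloor,\qquad D=\max(1,T(n)-t_0).$$

Let $p,q$ be positive integers such that
$$2h+2+pq(2h+3)\le n.\tag{5}$$
Then $p,q\le2^h$, so we can choose $I,J\subseteq\{0,1\}^h$ of sizes $p$ and $q$.

For $E\subseteq I\times J$, form a word $w_E$ as follows. Start with $\#$. For each $(u,v)\in I\times J$, append $\#u^R@v^R\#$ if $(u,v)\in E$, and $\#u^R\#v^R\#$ otherwise. Finish with one or more symbols $\#$ to reach length $n-2h$. Considering each possible splitting occurrence of $@$ shows that, for $u\in I$ and $v\in J$,
$$u\,w_E\,v\in L\iff(u,v)\in E.$$

**Describing a graph by few reals.** Fix $E$. The state of cell $j$ at time $t$ depends only on the symbols in positions $j-st,\dots,j$. We record the following data from the runs on the words $uw_Ev$.

- For each $u$, record cells $n-h-1$ and $n-h$ at times $t_0,\dots,t_0+D-1$. These $2dD$ reals do not depend on $v$.
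- For each $v$, record the last $h$ cells at time $t_0$, together with a bit saying whether the network has already accepted. These $dh+1$ reals do not depend on $u$, because $n-h+1-st_0>h$.

This gives $\nu=2dDp+(dh+1)q$ reals. From the data for $u$ and $v$ we can simulate the last $h$ cells for $D$ more steps. Since $t_0+D\ge T(n)$, this decides whether $(u,v)\in E$. The procedure does not depend on $E$, and it uses $\tau=O(hD)$ additions, subtractions, multiplications and sign tests.

**Counting.** For each pair $(u,v)$, the computation tree has at most $3^\tau$ tests. Each asks for the sign of a polynomial of degree at most $2^\tau$ in the $\nu$ reals. The signs of all these polynomials determine $E$. Apply Warren's bound, repeating polynomials if there are fewer than $\nu$, to obtain
$$2^{pq}\le(8e\,6^\tau pq)^\nu.$$
As $\log_2(pq)\le2h$, there is a positive integer $C$, depending only on the network, such that (5) implies
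$$pq\le C(pD+qh)hD.$$

For $p=3Ch^2D$ and $q=3ChD^2$, the right side equals $2pq/3$. These values must therefore violate (5), which gives $n=O(h^4D^3)$. Thus $D=\Omega(n^{1/3}/\log^{4/3}n)$. For large $n$ this exceeds 1, and so
$$T(n)=t_0+D\ge n/s-2h-3+D.\qquad∎$$

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Put $\gamma=\lfloor n/2\rfloor+1$, and write $x(j)$ for register $x$ at cell $j$. We consider programs of radius 1 that use no products but may use two new kinds of assignment.

- *Division:* $x\leftarrow y/\gamma$.
- *Look-up:* given registers $x,\tau,v$, cell $j$ receives the average of $v(i)$ over the cells $i$ that minimize $|\tau(i)-x(j)|$.

Multiplication by a bit $t$ is still available, as $tx=\sigma(x+t-1)$.

**One block executes one instruction.** A layer with $V=0$ performs a purely feed-forward update. Since $\sigma$ fixes $[0,1]$, the network $O$ can subtract the old value of any coordinate in that range, and so overwrite it despite the residual connection. Using a fixed number of layers and scratch coordinates, the block computes the following.

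1. *Flags.* Uniform attention with value $2i-1$ at position $i$ writes $n$ everywhere. The flags for $j=1$, $j=n$, $2j\le n$ and $2j\ge n+2$ are $\sigma$ of affine functions of $j$ and $n$. A second uniform attention, with the opposite values, erases $n$.

2. *Neighbors.* Query $(1,j\pm1)$ and keys $(i,-1)$ select the neighbor when it exists. At the two ends, the flags replace the result by zero.

3. *Quotients.* The sets $\{i:2i\le n\}$ and $\{i:2i\ge n+2\}$ are disjoint and have $\gamma-1$ elements each. Let $Z$ be one of them, and let $\mu_i$ be the bit "$i\notin Z$". Use query $(1,1/j)$, keys $(\mu_i/i,-\mu_i)$ and values $\mu_i\,y(i)$, prepared by the preceding feed-forward network. For $j\notin Z$, the best score is attained exactly on $Z\cup\{j\}$, so the result is $y(j)/\gamma$. Do this for both sets. Each position uses its flags to keep the result for a set that does not contain it.

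4. *Look-ups.* Use query $(1,x(j))$, keys $(\tau(i),-1)$ and values $v(i)$.

The block does this for every assignment in the program. A final feed-forward network selects the results of the current instruction, as in A.1, overwrites the registers and clears the scratch coordinates.

**The program.** For $n\ge2$, take $\beta=\gamma^3\ge4\gamma>2n$. All counts are at most $n-1\le\beta/2-1$, so the procedure of B.2 is correct in this base. Dividing by $\beta$ takes three instructions. Apart from the pops, every other product in that procedure has a bit as one factor. It remains to implement a pop in $O(1)$ instructions.

To do so, store $x_{BC},x'_{BC},y_A,z_A$ multiplied by $u=\beta^{-\ell}$ after round $\ell$. For $y_A$ and $z_A$, this means one division by $\beta$ at the start of each round. The shifts and the additions of step 3 are unchanged.

Also maintain a table with
$$\tau(i)=\min(i-1,2m)\,u$$
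during round $\ell$. To prepare it for round 1, start from $\tau=0$ and repeat $2m$ times: shift $\tau$, and add $1/\beta$ in every cell but the first. Afterwards divide it by $\beta$ at the end of each round.

Just before the pop in round $\ell$, an accumulator $[c_1,c_2,\dots]_\beta$ is stored as
$$\beta^{-(\ell-1)}[c_1,c_2,\dots]_\beta=u\,(c_1+r),\qquad r=[c_2,\dots]_\beta\in[0,1/2).$$
Since $c_1\le\min(n-1,2m)$, the value $c_1u$ occurs in the table, and it is the unique nearest value there. A look-up of $\tau$ returns $c_1u$. A look-up of the flag "$i>1$" returns $\min(c_1,1)$. Subtracting $c_1u$ leaves $ur$, which is the stored form of the popped accumulator.

Phase $m$ therefore takes $O(m)$ instructions, and the answer is obtained after $O(n)$ blocks. For $n=1$, the output bit can be set only in the first round of a phase, where it is computed directly from the input symbol. The program is thus correct in that case too. ∎
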